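# The Role of the Loss Function in Linear Regression with Strategic Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear regression when data sources misreport their labels to pull the fit toward their own data. Hossain and Shah showed that under $\ell_p$ regression ($p>1$), this game has a unique pure Nash equilibrium outcome, which a strategyproof algorithm reproduces. Their analysis starts from a convex loss. We ask what happens when no loss is given, and the algorithm is only known to be unanimous, continuous, and consistent under merging and splitting data sets. With at least two explanatory variables, we prove that every such algorithm minimizes a sum of convex losses, and that the loss is unique up to scale. Adding the usual equivariances leaves exactly $\ell_p$ regression. We deduce that every such algorithm has a unique equilibrium outcome, a group strategyproof equilibrium rule, and an unbounded price of anarchy. With one explanatory variable, a convex loss need not exist, but uniqueness and group strategyproofness survive if each agent's outcome increases with her report.

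## 1 Introduction

Training data often comes from people who care about the resulting predictions. In a standard model [2, 4], each agent has public features and a private label, and wants the fitted value at her features to be close to her label. Most regression algorithms reward her for exaggerating. The hyperplane that the analyst obtains is then an equilibrium of a game.

Hossain and Shah [7] analyzed this game for $\ell_p$ regression with convex regularization and bounded reports. They proved that a pure Nash equilibrium exists, that all equilibria give the same hyperplane, and that the map from true labels to this hyperplane is strategyproof. Their uniqueness proof compares the values of the loss at two hyperplanes. They also showed that an arbitrary linear map from reports to outcomes can have several equilibrium outcomes.

This suggests that the good behavior comes from the designer's choice of a convex loss. However, a regression algorithm has structure that a single map lacks: it runs on every data set, and its answers on different data sets fit together. We ask three questions:

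- Does this structure alone force a unique equilibrium outcome?
- Can an algorithm have it without minimizing a convex loss?
- Can some algorithm with this structure have a bounded price of anarchy?

Our central axiom is *consistency*: if two data sets have the same fit, then so does their union, and removing a part that has the same fit as the whole does not change the fit. We call an algorithm *coherent* if it is consistent, continuous, and unanimous. We assume no differentiability, monotonicity, equivariance, or estimating equation.

Our main result is that with at least two explanatory variables, the coherent algorithms are exactly those that return the unique minimizer of a sum of continuously differentiable convex losses (Theorem 2). This yields an axiomatic characterization of $\ell_p$ regression (Corollary 1). It also lets us extend the existence, uniqueness, strategyproofness, and price of anarchy theorems of [7] from unregularized $\ell_p$ regression to all coherent algorithms, now with guarantees against coalitions (Theorems 3–5). Section 5 shows that the dimension threshold in Theorem 2 is sharp.

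### 1.1 Related Work

Equilibria of manipulable rules in one dimension were studied by Renault and Trannoy [13] and Yamamura and Kawasaki [14]. The closest work on regression is [7]. Its general strategyproofness theorem assumes that each agent's outcome is continuous and strictly increasing in her report, and that equilibrium outcomes are unique. For coherent algorithms with at least two explanatory variables, we remove the monotonicity assumption and prove the uniqueness assumption. Strategyproof regression was developed by Dekel et al. [4] and Chen et al. [2]. Huang et al. [8] recently showed that its optimal deterministic approximation ratio for squared error is $d+1$ with $d$ parameters.

The merging half of consistency is the axiom with which Young [15] characterized scoring rules. Encoding it in an abelian group is a familiar device; see Pivato [12]. For a scalar parameter, Páles [11] and Barczy and Páles [1] characterized the estimators that solve an additive estimating equation. The latter propose the multidimensional case as future work. We treat that case for linear regression, and obtain a convex objective as well as an equation.

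In property elicitation, the merging axiom appears as convexity of level sets. For continuous scalar statistics it essentially guarantees a loss [9], but Frongillo and Kash [6] showed that it does not for vector-valued statistics. Our proof therefore has to use the geometry of regression. Dimitriadis et al. [5] address a complementary question: they start from a loss and determine when it estimates a given functional.

Finally, Lensberg [10] and Csiszár [3] derive additively separable objectives for bargaining solutions and linear inverse problems. Their rules choose from general feasible sets, and their axioms concern subproblems on subsets of coordinates. Our algorithms face no constraints, and consistency only compares data sets that share a fit.

## 2 Model

Features lie in $\mathcal X=\{x\in\mathbb R^d:x_d=1\}$, so there are $d-1$ explanatory variables and an intercept. A *point* is a pair $z=(x,y)\in\mathcal X\times\mathbb R$. It lies above, on, or below the hyperplane $\beta\in\mathbb R^d$ according to the sign of its residual $y-x^T\beta$. The *slope* of $\beta$ consists of its first $d-1$ coordinates.

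A *data set* is a finite multiset of points. It is *spanning* if its features span $\mathbb R^d$. We write $D+D'$ for multiset union and $kD$ for $k$ copies of $D$.

**Algorithms:** An algorithm $f$ maps each spanning data set to a hyperplane. It is *coherent* if it satisfies the following axioms, in which all data sets are spanning.

- *Unanimity.* If all points of $D$ lie on $\beta$, then $f(D)=\beta$. The points of $D$ are never all strictly above $f(D)$, nor all strictly below it.
- *Continuity.* If the $D_k$ lie in a common bounded set and their empirical distributions converge weakly to that of $D$, then $f(D_k)\to f(D)$.
- *Consistency.* If two of $f(D)$, $f(D')$, $f(D+D')$ are equal, then all three are equal.

**Losses:** A *convex loss* is a function
$$\ell(x,y,t)=\int_t^y\psi(x,y,s)\,ds,$$
where $\psi$ is continuous, and $\psi(x,y,t)$ is nonincreasing in $t$ and has the sign of $y-t$. Signs take values in $\{-1,0,1\}$ throughout. We call $f$ the *$\ell$-regression* algorithm if, for every spanning $D$, $f(D)$ is the unique minimizer of $\sum_{(x,y)\in D}\ell(x,y,x^T\beta)$. Equivalently, $f(D)$ is the unique solution of
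$$\sum_{(x,y)\in D}\psi(x,y,x^T\beta)\,x=0.\tag{1}$$
Every convex loss that is strictly convex in $t$ defines such an algorithm. The loss $|y-t|^p$ gives $\ell_p$ regression.

**Strategic model:** We use the model of [7]. Agent $i\in\{1,\dots,n\}$ has a public feature $x_i$ and a private label $y_i\in[0,1]$, and the features span $\mathbb R^d$. Strategic agents may report any $\tilde y_i\in[0,1]$, while honest agents report $y_i$. If $f$ returns $\beta$, then agent $i$'s *outcome* is $t_i=x_i^T\beta$. Her preferences are single-peaked: she strictly prefers $t'$ to $t$ whenever $t<t'\le y_i$ or $t>t'\ge y_i$.

**Equilibria and strategyproofness:** A profile of reports is a *pure Nash equilibrium* (PNE) if no strategic agent gains by deviating. It is *strong* if no coalition has a deviation that weakly benefits all its members and strictly benefits one. A rule is *group strategyproof* if truthful reporting is always a strong PNE under it.

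**Pure price of anarchy (PPoA):** This is the supremum of $\sum_i(y_i-t_i)^2/\min_\gamma\sum_i(y_i-x_i^T\gamma)^2$ over all features, labels, and PNE outcomes $t$ for which the denominator is positive.

**Balanced data sets:** Let $f$ be coherent. A data set $D$, possibly empty or non-spanning, is *balanced at* $\beta$ if $f(D+E)=\beta$ for some spanning $E$ lying on $\beta$. Applying consistency twice to $D+E+E'$ shows that the choice of $E$ does not matter. The axioms then give three facts.

- (B1) A spanning $D$ is balanced at $\beta$ if and only if $f(D)=\beta$.
- (B2) If $D$ is balanced at $\beta$, then $D+D'$ is balanced at $\beta$ if and only if $D'$ is. In particular, points on $\beta$ can be added or deleted freely.
- (B3) For each fixed size of $D$, the balanced pairs $(D,\beta)$ form a closed set.

Let $G_\beta$ be the free abelian group generated by the points, modulo the subgroup of differences of data sets balanced at $\beta$. Write $[D]$ for the class of $D$. By (B2), $[D]=0$ if and only if $D$ is balanced at $\beta$.

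## 3 Warm-Up: The 1D Case

When $d=1$, an algorithm maps nonempty multisets of real numbers to real numbers. The following result is a variant of the characterizations in [1, 11]. We prove the form that we need later.

**Theorem 1.** *Let $m$ be a coherent algorithm for $d=1$. There is a continuous $\theta:\mathbb R^2\to\mathbb R$ with $\theta(t+1,t)=1$ such that $\sum_{y\in D}\theta(y,t)$ has the sign of $m(D)-t$ for all $t$ and all nonempty $D$.*

*Proof.* First, if $y\ne m(D)$, then $m(D+y)$ lies strictly between $m(D)$ and $y$. Consistency prevents it from equaling either one, so unanimity gives the claim when all labels of $D$ are equal. The claim extends to all $D$ by continuity, because for each size of $D$ the sets $\{(D,y):y>m(D)\}$ and $\{(D,y):y<m(D)\}$ are connected.

Fix $t$. Let $P\subseteq G_t$ consist of the classes of nonempty data sets strictly above $t$, and define $P'$ likewise for data sets strictly below $t$. Both sets are closed under addition, and neither contains $0$.

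Suppose $m(D)>t$, and add $k$ copies of a label $s$. For $s=t$, the output stays above $t$ by the first paragraph. For $s=t-1$ and large $k$, it is below $t$ by continuity. Some $s\in(t-1,t)$ therefore gives output $t$, so $-[D]\in P'$. Symmetrically, $m(D)<t$ implies $-[D]\in P$.

It follows that $P'=-P$, that every element of $G_t$ is the class of a data set, and that $[D]$ lies in $P$, $\{0\}$, or $-P$ according to the sign of $m(D)-t$. Thus $P$ is the positive cone of a total order on $G_t$. This order is Archimedean because $m(kD+D')\to m(D)$. Hölder's theorem states that every Archimedean ordered abelian group embeds in $\mathbb R$ as an ordered group. Scale the embedding so that the class of the label $t+1$ maps to $1$, and let $\theta(y,t)$ be the image of $[y]$.

It remains to prove continuity. For positive integers $j,k$, the inequality $\theta(y,t)/|\theta(t-1,t)|>j/k$ says that $k$ copies of $y$ and $j$ copies of $t-1$ have output above $t$. This is an open condition on $(y,t)$, as is the reverse strict inequality. Hence $\max(\theta(y,t),0)/|\theta(t-1,t)|$ is continuous. The same argument with $t+1$ shows that $\max(-\theta(y,t),0)$ is continuous. Taking $y=t-1$ shows that $|\theta(t-1,t)|$ is continuous, and so $\theta$ is continuous. ∎

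In particular, $\theta(y,t)$ has the sign of $y-t$. For fixed $t$, every real number equals $k\,\theta(y,t)$ for some label $y$ and positive integer $k$.

## 4 Linear Regression

### 4.1 Properties of Coherent Algorithms

In this subsection, $f$ is coherent and $d\ge2$. Our first lemma strengthens unanimity to Pareto efficiency.

**Lemma 1.** *Let $D=\{(x_i,y_i)\}$ be balanced at $\beta$, with residuals $r_i$. Then $\sum_i\lambda_ix_i=0$ for some $\lambda$ with the same signs as $r$.*

*Proof.* Say that features are in *general position* if every $d$ of them are independent. We first prove the following claim by induction on $n\ge d$.

> If $n$ points have features in general position and their residual vector $r$ under $f$ is nonzero, then no $u$ satisfies $r_iu^Tx_i>0$ for all $i$ with $r_i\neq0$.

For $n=d$ we have $r=0$, so there is nothing to prove.

For $n=d+1$, consider the pairs $(E,z)$ in which $E$ is a spanning set of $d$ points and $z$ is above $f(E)$. These pairs form a connected set, as one sees by ordering the features of $E$ to have positive determinant. By (B2), $z$ is never on $f(E+z)$. Its residual therefore has a constant sign $\tau_+\neq0$. Define $\tau_-$ in the same way for $z$ below $f(E)$.

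Now take $d+1$ points as in the claim. Scale the linear dependency $\sum_i\lambda_ix_i=0$ so that $\sum_i\lambda_iy_i=1$. The $\lambda_i$ are nonzero and sum to zero. Point $i$ has residual $1/\lambda_i$ from the hyperplane through the others, so $r_i$ has sign $\tau_+$ if $\lambda_i>0$ and $\tau_-$ otherwise. Unanimity gives $\tau_+\ne\tau_-$, and $\sum_i\lambda_ir_i=1$ then gives $\tau_+=1$. Thus $r$ and $\lambda$ have the same signs, which rules out $u$.

Let $n\ge d+2$. If some residual is zero, delete that point and apply the induction hypothesis. Otherwise, suppose $u$ exists. Fix the features and $u$, and let $\Omega$ be the set of label vectors for which $r_iu^Tx_i>0$ for all $i$. Let $V$ be the $d$-dimensional space of label vectors with $r=0$.

The set $\Omega$ is open and nonempty. It is also closed in $\mathbb R^n\setminus V$, since a boundary point there would violate the claim while having a zero residual. As $\mathbb R^n\setminus V$ is connected, it equals $\Omega$. But we can choose $n-1$ labels that lie on no common hyperplane and put the last point on their fit. This label vector is outside $V$ and has $r_n=0$, a contradiction. The claim follows.

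We now prove the lemma. Delete the points on $\beta$. Stiemke's lemma states that vectors $v_i$ have a linear dependency with positive coefficients unless some $u$ has all $u^Tv_i\ge0$ and some $u^Tv_i>0$. Suppose such a $u$ exists for $v_i=r_ix_i$.

Let $U$ be the span of the features. Add $d-\dim U$ points on $\beta$ to make the data set spanning. Change $u$, keeping its values on $U$, so that it vanishes at the added features. If $u$ vanishes at a feature, then it takes both signs nearby. We can therefore perturb the original features so that all features are in general position and $r_iu^Tx_i>0$ at every original point. Here continuity preserves the signs of the original residuals. The added features are independent, so a small perturbation of $u$ matches the signs of their residuals too. This contradicts the claim. ∎

Next, balance depends only on the fitted values at the data set's own features.

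**Lemma 2.** *If $D$ is balanced at $\beta$ and $u$ is orthogonal to all features of $D$, then $D$ is balanced at $\beta+u$.*

*Proof.* Assume that $D$ is nonempty and $u\ne0$. Then $A=\mathcal X\cap u^\perp$ is an affine hyperplane of $\mathcal X$ that spans $u^\perp$. By adding points that lie on both $\beta$ and $\beta+u$, we may assume that the features of $D$ span $u^\perp$.

Let $\Gamma$ be the set of hyperplanes at which $D$ is balanced. For $x\in\mathcal X\setminus A$, Lemma 1 shows that $f(D+(x,y))$ passes through $(x,y)$, so it belongs to $\Gamma$. Conversely, each $\gamma\in\Gamma$ equals $f(D+(x,x^T\gamma))$. Hence $\gamma\mapsto x^T\gamma$ is a bijection from $\Gamma$ to $\mathbb R$.

The difference of two distinct members of $\Gamma$ thus has no zero on $\mathcal X\setminus A$. Its zero set in $\mathcal X$ is either $A$ or empty, so it is a multiple of $u$ or of $e_d$. Since this holds for every pair, $\Gamma$ lies in one of the lines $\beta+\mathbb Ru$ and $\beta+\mathbb Re_d$. By surjectivity, it is the whole line. The second line contains hyperplanes strictly below all of $D$, which Lemma 1 excludes. ∎

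We can now apply Theorem 1 at each feature $x$. Extend $x$ to a basis of features, and let $C$ consist of the other $d-1$ basis features with label $0$. For a nonempty $D$ located at $x$, put $m_x(D)=x^Tf(D+C)$.

For every $k\ge1$, the hyperplane $f(D+kC)$ passes through $C$ by Lemma 1. It is therefore the unique hyperplane through $C$ at which $D$ is balanced. By Lemma 2, $D$ is balanced at $\beta$ if and only if $x^T\beta=m_x(D)$. The algorithm $m_x$ is unanimous by Lemma 1, consistent by (B2), and continuous by taking $k=|D|$. Let $\theta_x$ be its function from Theorem 1.

The next lemma combines these functions into an estimating equation. Fix a basis of features $b_1,\dots,b_d$.

**Lemma 3.** *There are a continuous function $\Psi(z,\beta)\in\mathbb R^d$ and vectors $\zeta_\beta(x)\in\mathbb R^d$ with the following properties.*

1. *$D$ is balanced at $\beta$ if and only if $\sum_{z\in D}\Psi(z,\beta)=0$.*
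2. *$\Psi((x,y),\beta)=\theta_x(y,x^T\beta)\,\zeta_\beta(x)$, and $\zeta_\beta(b_j)=e_j$.*
3. *For every basis of features $x_1,\dots,x_d$, the vectors $\zeta_\beta(x_j)$ form a basis. The coordinates of $\zeta_\beta(x)$ in the latter basis have the same signs as those of $x$ in the former.*

*Proof.* Fix $\beta$. For $s\in\mathbb R$, let $\iota_x(s)\in G_\beta$ be the class of any data set at $x$ whose values $\theta_x(y,x^T\beta)$ sum to $s$. This is well defined, because a data set with sum $-s$ balances every such data set. The map $\iota_x$ is additive. Representing each $s$ by copies of a single point and applying Lemma 1 gives
$$\sum_i\iota_{x_i}(s_i)=0\ \Longrightarrow\ \sum_i\lambda_ix_i=0\ \text{ for some $\lambda$ with the signs of $s$.}\tag{2}$$
In particular, the homomorphism $J(s)=\sum_j\iota_{b_j}(s_j)$ from $\mathbb R^d$ to $G_\beta$ is injective.

To see that $J$ is onto, fix a point $z$ and let $E(\gamma)=\{(b_j,b_j^T\gamma)\}_{j=1}^d$. By continuity, $f(z'+kE(\gamma))-\gamma\to0$ as $k\to\infty$, uniformly for $(z',\gamma)$ in compact sets. Choose $k$ so that this difference has norm at most $1$ whenever $\|z'-z\|\le1$ and $\|\gamma-\beta\|\le2$.

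For $\|\beta'-\beta\|\le1$, the map $\gamma\mapsto\beta'+\gamma-f(z'+kE(\gamma))$ sends the closed unit ball around $\beta'$ into itself. Brouwer's fixed point theorem gives a $\gamma$ in this ball such that
$$z'+kE(\gamma)\ \text{ is balanced at }\beta'.\tag{3}$$
Taking $(z',\beta')=(z,\beta)$ shows that $[z]$ is in the image of $J$. Hence $J$ is an isomorphism, and $\Psi(z,\beta)=J^{-1}[z]$ satisfies part 1.

Whenever (3) holds, $\Psi_j(z',\beta')=-k\,\theta_{b_j}(b_j^T\gamma,b_j^T\beta')$. Every sequence $(z',\beta')\to(z,\beta)$ has a subsequence along which the corresponding $\gamma$ converge. By (B3), (3) holds in the limit, so $\Psi(z',\beta')\to\Psi(z,\beta)$ along that subsequence. Thus $\Psi$ is continuous.

Finally, each coordinate of $J^{-1}\iota_x(s)$ is additive in $s$. By (2), it has constant sign for $s>0$, so it is linear. Write $J^{-1}\iota_x(s)=s\,\zeta_\beta(x)$. This gives part 2, and part 3 follows from (2). ∎

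A spanning data set cannot be balanced at two hyperplanes. The dual form of this fact will give convexity.

**Lemma 4.** *Let $u=\beta'-\beta\ne0$. There are $a,a'\in\mathbb R^d$ such that*
$$a^T\Psi(z,\beta)\ge a'^T\Psi(z,\beta')\quad\text{for every point }z,\tag{4}$$
*and both $a^T\zeta_\beta(x)$ and $a'^T\zeta_{\beta'}(x)$ have the sign of $u^Tx$ for every feature $x$.*

*Proof.* We first find a unit vector $(a,a')$ satisfying (4). By continuity and compactness, it suffices to treat hyperplanes with different slopes. Let $z_0$ lie on both, and put $v(z)=(\Psi(z,\beta),-\Psi(z,\beta'))$, so that $v(z_0)=0$.

Suppose no such vector exists. Then finitely many vectors $v(z_1),\dots,v(z_K)$ positively span $\mathbb R^{2d}$. The matrix $W$ with these columns has a right inverse $W^+$, and $Ww^0=0$ for some strictly positive $w^0$.

For $w\in[1,\infty)^K$, let $D(w)$ contain, for each $j$, $\lfloor w_j\rfloor$ copies of $z_j$ and one copy of $z_0+(w_j-\lfloor w_j\rfloor)(z_j-z_0)$. The sum of $v$ over $D(w)$ is $Ww+e(w)$, where $e$ is continuous and $\|e(w)\|\le B$ for a constant $B$.

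For large $k$, the vector $w(\xi)=kw^0+W^+\xi$ lies in $[1,\infty)^K$ whenever $\|\xi\|\le B$. By Brouwer's theorem, $\xi=-e(w(\xi))$ for one such $\xi$. Then $D(w(\xi))$ is balanced at both $\beta$ and $\beta'$. It is spanning by Lemma 3(3), because the $\Psi(z_j,\beta)$ span $\mathbb R^d$. This contradicts (B1).

Neither $a$ nor $a'$ is zero. Indeed, if one were, then (4) with labels on both sides of the other hyperplane would force the other to be zero. Taking $z$ on $\beta'$ in (4) gives $(u^Tx)\,a^T\zeta_\beta(x)\ge0$.

If $u^Tx\ne0$, write $x$ as a positive combination of a basis of nearby features. Lemma 3(3) and $a\neq0$ then make this inequality strict. If $u^Tx=0$, then $a^T\zeta_\beta(x)=0$, because $\zeta_\beta(x)=\Psi((x,x^T\beta+1),\beta)$ is continuous in $x$ and $u$ takes both signs near $x$. The argument for $a'$ is the same, with $z$ on $\beta$. ∎

Our last lemma compares two estimating equations with the same solutions.

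**Lemma 5.** *Let $A\subseteq\mathcal X$ be nonempty and convex, and let $v:A\to\mathbb R^d\setminus\{0\}$. Let $\varphi,\varphi':A\times\mathbb R\to\mathbb R$ be continuous in $y$, agree in sign, and take both signs at every $x$. Suppose that for all data sets with features in $A$,*
$$\sum\varphi(x,y)\,x=0\iff\sum\varphi'(x,y)\,v(x)=0.$$
*Then $\varphi'(x,y)v(x)=\varphi(x,y)Tx$ for a linear map $T$. If $v(x)=x$, then $\varphi'=\rho\varphi$ for a constant $\rho>0$.*

*Proof.* Every vector in the span of $A$ is the left-hand sum of some data set. Let $T$ send it to the right-hand sum of that data set. This is well defined, as one sees by adding a data set with the opposite left-hand sum, and it is additive.

For $x\in A$ and $s>0$, $T(sx)$ is a positive multiple of $v(x)$. Hence $T$ is linear on each line $\mathbb Rx$, and so it is linear. If $v(x)=x$, then every $x\in A$ is an eigenvector with a positive eigenvalue. Two distinct features are independent and their midpoint is also an eigenvector, so all these eigenvalues agree. ∎

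### 4.2 Recovering the Loss

**Theorem 2.** *Let $d\ge3$. An algorithm is coherent if and only if it is the $\ell$-regression algorithm for some convex loss $\ell$. The loss is unique up to a positive constant factor.*

*Proof.* An $\ell$-regression algorithm is consistent because (1) is additive. It is unanimous by the sign condition on $\psi$ and the last coordinate of (1). For continuity, the average losses on $D_k$ converge pointwise in $\beta$ to the average loss on $D$. Pointwise convergence of finite convex functions is locally uniform, and the limit has a unique minimizer, so the minimizers converge.

Conversely, let $f$ be coherent.

*Step 1: The directions $\zeta_\beta(x)$ come from a linear map.* This step is a version of the fundamental theorem of projective geometry. Let $c(x)$ be the coordinate vector of $x$ in the basis $b_1,\dots,b_d$. Its entries sum to $1$.

Let $\omega(\beta)=\zeta_\beta(\frac1d\sum_jb_j)$. This vector has positive entries and is continuous in $\beta$. Fix $\beta$, and let $\eta(x)$ be $\zeta_\beta(x)$ divided coordinatewise by $\omega(\beta)$. By Lemma 3(3), $\eta(x)$ has the signs of $c(x)$. Moreover, if $x$ lies in the span of some independent features, then $\eta(x)$ lies in the span of their images.

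Suppose two features have $c_i,c_j>0$ and the same ratio $c_i/c_j$. Each lies in the span of the other and the $b_k$ with $k\ne i,j$. Hence, whenever $c_i,c_j>0$,
$$\eta_i/\eta_j=g_{ij}(c_i/c_j)$$
for a positive function $g_{ij}$ with $g_{ij}(1)=1$. For distinct $i,j,k$, we have $g_{ij}(ss')=g_{ik}(s)g_{kj}(s')$. Setting $s=1$ or $s'=1$ shows that all $g_{ij}$ equal a single multiplicative function $g$.

The feature with coordinates proportional to $(1+s,1,s,0,\dots)$ lies in the span of those with coordinates proportional to $(1,1,0,0,\dots)$ and $(1,0,1,0,\dots)$. Passing to images gives $g(1+s)=1+g(s)$. Together with multiplicativity, this makes $g$ additive. Since $g$ is positive, $g(s)=s$.

Thus $\eta(x)$ is parallel to $c(x)$ on the open simplex with vertices $b_j$. Any other feature is the intersection of two distinct lines that meet this open simplex, so the same holds there by preservation of spans. We conclude that
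$$\Psi(z,\beta)=\psi_\beta(z)\,\operatorname{diag}(\omega(\beta))\,c(x),\qquad \psi_\beta(z):=\sum_j\Psi_j(z,\beta)/\omega_j(\beta).\tag{5}$$
The function $\psi_\beta(z)$ is jointly continuous and has the sign of the residual of $z$. A data set is balanced at $\beta$ if and only if $\sum\psi_\beta(z)\,x=0$.

*Step 2: After rescaling, $\psi_\beta(x,y)$ depends on $\beta$ only through $x^T\beta$.* Let $\beta,\beta'$ have different slopes, and let $A$ be the set of features at which they agree. By Lemmas 2 and 5,
$$\psi_{\beta'}=\rho(\beta,\beta')\,\psi_\beta\quad\text{on }A\times\mathbb R$$
for some $\rho(\beta,\beta')>0$. The function $\rho$ is continuous, since a feature in $A$ can be chosen continuously.

Three hyperplanes with affinely independent slopes agree at some feature. Evaluating there gives
$$\rho(\beta,\beta')\,\rho(\beta',\beta'')=\rho(\beta,\beta'').\tag{6}$$
Such triples are dense because $d\ge3$, so (6) holds whenever the three slopes are distinct.

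Define $\mu(\beta)=\rho(0,\gamma)\rho(\gamma,\beta)$, where the slope of $\gamma$ is nonzero and differs from that of $\beta$. By (6), two choices of $\gamma$ with different slopes give the same value. Two choices with the same slope can be compared through a third. Hence $\mu$ is well defined and continuous, and $\rho(\beta,\beta')=\mu(\beta')/\mu(\beta)$.

Distinct hyperplanes that agree at a feature have different slopes. We can therefore define
$$\psi(x,y,t)=\psi_\beta(x,y)/\mu(\beta)\quad\text{for any $\beta$ with }x^T\beta=t.$$
Taking $\beta=te_d$ shows that $\psi$ is continuous. It has the sign of $y-t$, and $f(D)$ is the unique solution of (1).

*Step 3: $\psi$ is nonincreasing in $t$.* Let $\beta,\beta'$ have different slopes, put $u=\beta'-\beta$, and apply Lemma 4. A linear function that has the sign of $u^Tx$ on $\mathcal X$ vanishes on $u^\perp$, so it is a positive multiple of $u^Tx$. Substituting (5) into (4) therefore gives constants $\kappa,\kappa'>0$ with
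$$u^Tx\,\big(\kappa\,\psi(x,y,x^T\beta)-\kappa'\,\psi(x,y,x^T\beta')\big)\ge0\quad\text{for all }x,y.$$
Fix a point $(x_0,y)$ off $\beta$ with $u^Tx_0=0$. Letting $x$ approach $x_0$ from both sides gives $\kappa=\kappa'$. For any feature $x$ and any $t<t'$, we can choose $\beta,\beta'$ with different slopes that take the values $t,t'$ at $x$. Hence $\psi(x,y,t)\ge\psi(x,y,t')$, and $f$ is an $\ell$-regression algorithm.

*Uniqueness.* If $\psi'$ also represents $f$, then (1) describes the same balanced data sets for $\psi$ and $\psi'$. Lemma 5 gives $\psi'(x,y,x^T\beta)=\rho_\beta\,\psi(x,y,x^T\beta)$. The constants $\rho_\beta$ agree for hyperplanes that meet, and any two hyperplanes both meet a third. ∎

Call $f$ *equivariant* if it has two further properties. First, replacing every label $y$ by $sy+x^T\gamma$, with $s\ne0$, replaces the output $\beta$ by $s\beta+\gamma$. Second, applying an affine bijection of $\mathcal X$ to all features leaves the fitted values unchanged.

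**Corollary 1.** *For $d\ge3$, an algorithm is coherent and equivariant if and only if it is $\ell_p$ regression for some $1<p<\infty$.*

*Proof.* Clearly $\ell_p$ regression has these properties. Conversely, each transformation above turns the loss $\ell$ of $f$ into another convex loss for $f$. By uniqueness, it multiplies $\ell$ by a positive constant. This constant is $1$ for an involution.

Reflecting $\mathcal X$ through the midpoint of two features shows that $\ell$ does not depend on $x$. A shift by a $\gamma\neq0$ that vanishes at some feature also has constant $1$, so $\ell=\phi(y-t)$. Taking $s=-1$ shows that $\phi$ is even. Taking $s>0$ shows that $\phi/\phi(1)$ is multiplicative on $(0,\infty)$. By continuity, $\phi(r)=\phi(1)|r|^p$, and differentiability at $0$ forces $p>1$. ∎

### 4.3 Analysis of Pure Nash Equilibria

For the rest of this section, $d\geq3$, $f$ is coherent, and $\psi$ is given by Theorem 2. The analysis in [7] uses the fact that a higher report gives a higher outcome. Coherent algorithms need not have this property.

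**Example 1: Exaggeration can backfire.** Take $\ell=e^{-5y}(y-t)^2$. Let two agents share a feature outside the span of all other features. If they report $0$ and $s$, then their outcome is $s/(1+e^{5s})$. This is larger at $s=1/5$ than at $s=1$.

We therefore compare reports by their value of $\psi$. Write $\psi_i(s,t)=\psi(x_i,s,t)$, and set
$$\psi_i^+(t)=\max_{s\in[0,1]}\psi_i(s,t),\qquad \psi_i^-(t)=\min_{s\in[0,1]}\psi_i(s,t).$$
Both functions are continuous and nonincreasing. A report $s$ of agent $i$ is *extremal at* $t$ if one of the following holds: $t=y_i$; or $t<y_i$ and $\psi_i(s,t)=\psi_i^+(t)$; or $t>y_i$ and $\psi_i(s,t)=\psi_i^-(t)$.

**Lemma 6.** *Let profiles $\tilde y,\tilde y'$ give hyperplanes $\beta,\beta'$ and outcomes $t,t'$. Suppose that for every agent $i$ there is $q_i\in\{t_i,t_i'\}$ with*
$$(t_i'-t_i)\big(\psi_i(\tilde y_i,q_i)-\psi_i(\tilde y_i',q_i)\big)\ge0.\tag{7}$$
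*Then $\beta=\beta'$.*

*Proof.* Put $\lambda_i=\psi_i(\tilde y_i,t_i)$ and $\lambda_i'=\psi_i(\tilde y_i',t_i')$. If $t_i'>t_i$, then
$$\lambda_i\ge\psi_i(\tilde y_i,q_i)\ge\psi_i(\tilde y_i',q_i)\ge\lambda_i'.$$
If $t_i'<t_i$, the inequalities are reversed. Equation (1) gives $\sum_i(t_i'-t_i)(\lambda_i-\lambda_i')=0$, so all these inequalities are equalities.

Let $s_i=\tilde y_i'$ if $q_i=t_i\ne t_i'$, and let $s_i=\tilde y_i$ otherwise. Then $\psi_i(s_i,t_i)=\psi_i(s_i,t_i')=\lambda_i$ for every $i$. Both $\beta$ and $\beta'$ solve (1) for the labels $s$, so they are equal. ∎

Agent $i$ satisfies (7) in each of the following cases.

- (a) Her report is unchanged.
- (b) $\tilde y_i$ is extremal at $t_i$, and she weakly prefers $t_i'$ to $t_i$.
- (c) $\tilde y_i$ is extremal at $t_i$, and $\tilde y_i'$ is extremal at $t_i'$.

To check (b) and (c), suppose $t_i<t_i'$; the opposite case is symmetric. In (b) we must have $t_i<y_i$, so $q_i=t_i$ works. In (c), either $t_i<y_i$ and $q_i=t_i$ works, or $y_i<t_i'$ and $q_i=t_i'$ works.

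**Lemma 7.** *A profile is a PNE if and only if every strategic agent's report is extremal at her outcome. Every PNE is strong.*

*Proof.* Suppose all these reports are extremal, and a coalition deviates so that every member weakly benefits. Its members are in case (b), and everyone else is in case (a). By Lemma 6, the hyperplane does not change.

Conversely, suppose agent $i$'s report is not extremal. Say $t_i<y_i$ and $\psi_i(\tilde y_i',t_i)>\psi_i(\tilde y_i,t_i)$. Switching to $\tilde y_i'$ violates (1) at $\beta$, so it changes the hyperplane. If $t_i'\le t_i$, then (7) would hold for all agents, contradicting Lemma 6. Hence $t_i'>t_i$. By continuity, some report gives her an outcome in $(t_i,y_i]$, which she prefers. ∎

For an honest agent, put $L_i(t)=\ell(x_i,y_i,t)$. For a strategic agent, put
$$L_i(t)=\int_t^{y_i}\psi_i^+(s)\,ds\ \text{ for }t\le y_i,\qquad L_i(t)=\int_t^{y_i}\psi_i^-(s)\,ds\ \text{ for }t\ge y_i.$$

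**Theorem 3.** *For $d\ge3$, every coherent algorithm admits a PNE, for all features, labels, and sets of strategic agents. All PNE are strong and give the same hyperplane, which is the unique minimizer of $\sum_iL_i(x_i^T\beta)$.*

*Proof.* Each $L_i$ is convex and is minimized only at $y_i$. Since the features span $\mathbb R^d$, the objective has a minimizer. A hyperplane $\beta$ is a minimizer if and only if $\sum_i\lambda_ix_i=0$ for some $\lambda_i\in-\partial L_i(x_i^T\beta)$.

For a strategic agent, $-\partial L_i(t)$ equals $\{\psi_i^+(t)\}$ for $t<y_i$, the interval $[\psi_i^-(t),\psi_i^+(t)]$ for $t=y_i$, and $\{\psi_i^-(t)\}$ for $t>y_i$. By the intermediate value theorem, this is exactly the set of values $\psi_i(s,t)$ over reports $s$ that are extremal at $t$.

By (1) and Lemma 7, the minimizers are therefore exactly the PNE hyperplanes. For any two PNE, every agent is in case (a) or (c), so Lemma 6 gives uniqueness. ∎

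### 4.4 Connection to Strategyproofness

Let $h(y)$ be the PNE hyperplane when the true labels are $y$.

**Theorem 4.** *For every coherent algorithm with $d\ge3$, the rule $h$ is group strategyproof. In fact, a joint misreport that weakly benefits all its participants leaves the hyperplane unchanged.*

*Proof.* Suppose a coalition changes the input from $y$ to $y'$, and all its members weakly benefit. Let $\tilde y$ and $\tilde y'$ be PNE of $f$ for the labels $y$ and $y'$. Coalition members are in case (b). Other strategic agents have the same peak in both games, so they are in case (c). Honest agents are in case (a). Lemma 6 gives $h(y)=h(y')$. ∎

### 4.5 Pure Price of Anarchy

Coherent algorithms may weight features and labels in very different ways. None of these choices bounds the PPoA. As in [7], the construction places two strategic agents close together.

**Theorem 5.** *For $d\ge3$, every coherent algorithm has unbounded PPoA, even with $d+1$ agents.*

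*Proof.* Fix $\varepsilon\in(0,1)$, and let all agents be strategic. The first three have features $x_1=e_d$, $x_2=e_1+e_d$, and $x_3=(1+\varepsilon)e_1+e_d$. The others have features $e_j+e_d$ for $2\le j\le d-1$. Let $\beta_\delta$ take the value $\delta$ at $x_1$ and the value $1/2$ at every other feature except $x_3$. Its value at $x_3$ is then $(1+\varepsilon)/2-\varepsilon\delta$.

For small $\delta>0$, set $y_1=0$ and put all other true labels on $\beta_\delta$. Take
$$\lambda_1=\psi_1^-(\delta),\qquad \lambda_2=-(1+\varepsilon)\lambda_1/\varepsilon,\qquad \lambda_3=\lambda_1/\varepsilon,$$
and $\lambda_i=0$ otherwise. Then $\sum_i\lambda_ix_i=0$.

As $\delta\to0$, we have $\lambda_1\to\psi_1^-(0)=0$. The labels $y_i$ with $i\ge2$ stay in a compact subset of $(0,1)$, so the intervals $-\partial L_i(y_i)$ contain a fixed neighborhood of $0$. By Theorem 3, $\beta_\delta$ is the PNE hyperplane for small $\delta$.

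Its squared error is $\delta^2$, whereas that of $\beta_0$ is $\varepsilon^2\delta^2$. The optimum is positive because the first three points are not collinear. Thus the PPoA is at least $\varepsilon^{-2}$. ∎

By comparison, the mechanism of Huang et al. [8] has ratio $d+1$ at its truthful equilibrium. It is a weighted $\ell_1$ regression in which each point's weight depends on the features of all the others.

## 5 The Case of One Explanatory Variable

Steps 1 and 2 in the proof of Theorem 2 both use $d\ge3$. The theorem is false for $d=2$. Call an algorithm *monotone* if each point's fitted value is strictly increasing in its own label.

**Example 2: A coherent algorithm with no convex loss.** Write $x=(\xi,1)$. Let $f(D)$ be the instrumental variables line defined by
$$\sum_i(y_i-x_i^T\beta)\,(\xi_i^3,1)=0.$$
On spanning data sets, this system has determinant $\Delta=\sum_{j<k}(\xi_j-\xi_k)(\xi_j^3-\xi_k^3)>0$. The equations are additive, depend continuously on empirical moments, and make the residuals sum to zero. Hence $f$ is coherent. It is also monotone, since
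$$\partial t_i/\partial y_i=\sum_j(\xi_i-\xi_j)(\xi_i^3-\xi_j^3)/\Delta>0.$$
If $f$ were an $\ell$-regression algorithm, then Lemma 5 at $\beta=0$ would give a linear map sending each $(\xi,1)$ to a nonzero multiple of $(\xi^3,1)$. This would make $\xi^3$ a ratio of two affine functions, which it is not.

The equilibrium guarantees still hold for such algorithms.

**Theorem 6.** *For $d=2$, every coherent and monotone algorithm admits a PNE. All PNE are strong and give the same line, and the equilibrium rule is group strategyproof.*

*Proof.* As in [7, Lemma 5], continuity and monotonicity show that a profile is a PNE exactly when each strategic agent has $t_i=y_i$, or has $t_i<y_i$ and reports $1$, or has $t_i>y_i$ and reports $0$. These profiles are the fixed points of the continuous map that replaces each strategic report by the projection of $\tilde y_i+y_i-t_i$ onto $[0,1]$. A PNE therefore exists by Brouwer's theorem.

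Use this condition as the meaning of "extremal". Each of the cases (a)–(c) then gives
$$(t_i'-t_i)(\tilde y_i-\tilde y_i')\ge0.$$
It suffices to show that these inequalities force $\beta=\beta'$. The remaining claims then follow as in Sections 4.3 and 4.4.

First, $\theta_x(\cdot,t)$ is strictly increasing. Given $y<y'$, choose $C$ at $x$ with $m_x(y+C)=t$. Monotonicity gives $m_x(y'+C)>t$, so $\theta_x(y',t)>\theta_x(y,t)$.

Now suppose $\beta\ne\beta'$, and take $a,a'$ from Lemma 4. For every $i$,
$$a^T\Psi((x_i,\tilde y_i),\beta)\ \ge\ a^T\Psi((x_i,\tilde y_i'),\beta)\ \ge\ a'^T\Psi((x_i,\tilde y_i'),\beta').$$
The first inequality is strict if $t_i\ne t_i'$ and $\tilde y_i\ne\tilde y_i'$. Both outer terms sum to zero over $i$, so the profiles differ only at agents with $t_i=t_i'$. The two lines therefore cross at a point $(x,t)$, and all changed reports are at the feature $x$.

Write the two reported data sets as $D+P$ and $D+P'$, with $P,P'$ at $x$. By symmetry, assume that the sum of $\theta_x(\cdot,t)$ over $P'$ is at least the sum over $P$. Choose a possibly empty data set $Q$ at $x$, strictly above $t$, that makes up the difference. Lemma 3 gives $f(D+P+Q)=\beta'$, so $Q$ is nonempty.

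Lower the labels of $Q$ to $t$, one at a time. By monotonicity, the fitted value at $x$ falls strictly below $t$. By (B2), the final line is $\beta$, whose value at $x$ is $t$. This is a contradiction. ∎

## 6 Discussion and Future Work

With two or more explanatory variables, a designer who asks for unanimity, continuity, and consistency has already chosen convex loss minimization. She obtains a unique equilibrium outcome that coalitions cannot upset, and she must accept an unbounded price of anarchy.

Our characterization has limits. Regularized algorithms generally violate unanimity, so our results do not subsume the regularized case of [7]. It would be interesting to find axioms that yield a convex loss plus a convex regularizer. The proof also uses that the algorithm accepts all features in $\mathcal X$, and we do not know which algorithms are coherent on a bounded feature domain.

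Two further questions concern the hypotheses. Nonsmooth losses such as $|y-t|+(y-t)^2$ satisfy the merging half of consistency. Does that half, together with the other two axioms, characterize a corresponding class of nonsmooth convex losses? And can monotonicity be removed from Theorem 6?
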